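\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage[sort]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\im}{\operatorname{im}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}

\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\begin{frontmatter}

\title{Worst-case noise amplification by locally designed distributed observers over jointly connected switching networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Huang showed that a locally designed distributed observer estimates the state of a neutrally stable plant exponentially over jointly connected switching networks, and inferred that it tolerates small disturbances.
This paper asks how small measurement noise has to be when the connectivity windows may have any finite length.
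First, the network amplifies the error of each agent's own filter by at most $1/\Delta$, where $\Delta$ is a product of sines of angles between observable subspaces. This holds for all switching signals and all coupling gains.
Second, the bound is attained. For a static plant with $N$ scalar sensors and condition number below $6$, the worst-case gain from one sensor is exactly $2^{(N-1)/2}$, against $\sqrt{2}$ for the centralized estimate.
Third, exponential growth is unavoidable for linear time-invariant observers of any order that exchange only estimates, through the graph Laplacian, and are designed from each agent's own sensor alone.
For static plants whose square output matrices have singular values in $[1,\kappa]$, $\kappa>1$, and for large $N$, the best worst-case gain in this class lies between $\omega^{N/50}$ and $\omega^{N-1}$, where $\omega=(\kappa+\kappa^{-1})/2$.
\end{abstract}

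\end{frontmatter}

\section{Introduction}
In distributed state estimation, each of $N$ agents measures part of the output of a plant and has to recover the whole state by communicating with its neighbors.
Solutions for fixed networks were given by, among others, \cite{ParkMartins17}, \cite{WangMorse18}, and \cite{MitraSundaram18}.
In the observer of \cite{KimLeeShim20}, each agent computes its injection and weighting matrices from the plant matrix and its own output matrix alone.
Such a local design is attractive because sensors can be added or replaced without recomputing these matrices at the other agents.

Over jointly connected switching networks, asymptotic convergence for neutrally stable plants is due to Zhang and coauthors, see \cite{Zhang24}.
\cite{LiuHuang22} proved that the convergence is exponential, for arbitrary and possibly distinct coupling gains.
One of the two benefits they drew from this is total stability, that is, tolerance of small disturbances.
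\cite{Koo26} have since extended exponential stability to directed networks and to a larger class of plants.
A disturbance bound derived from a decay rate deteriorates, however, as the connectivity windows get longer.
For general persistently excited gradient flows, the worst decay rate and $L_2$ gain were estimated by \cite{Chitour21}.
The observer of \cite{Mitra22} also relies on bounded windows for its disturbance bound.
For disturbances acting on the plant, dependence on the window is inevitable, since an isolated agent cannot follow the states it does not observe.
For measurement noise the answer is less clear.

The question is related to products of projections.
Successive projections onto finitely many affine subspaces stay bounded in whatever order they are applied.
This was proved by \cite{Aharoni84} for hyperplanes and by \cite{Meshulam96} in general, and it is close to the perceptron boundedness theorem of \cite{BlockLevin70}.
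Quantitative and Hilbert space results were obtained by \cite{AmaldiHauser05}, \cite{GunturkThao}, and \cite{BauschkeTung26}.
Boundedness of such products was used for network flows by \cite{Shi17}.
These works suggest that a noise bound independent of the network exists.
To our knowledge, they give neither its sharp constant nor a lower bound that applies to a whole class of observers.

This paper provides both.
Theorem \ref{Thm-upper} strengthens the total stability in \cite{LiuHuang22}, for measurement noise, to a bound that involves neither the network nor the coupling gains.
For a static plant with a square output matrix $C$ with unit rows, one row per agent, the constant is $1/|\det C|$.
Theorem \ref{Thm-exact} shows that this constant is attained by a well-conditioned $C$ whose determinant is exponentially small.
Theorem \ref{Thm-lower}, the main result, shows that the exponential growth is a consequence of local design.
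It occurs at every condition number above one, for all locally designed linear time-invariant observers, of any order, that exchange only their estimates through the Laplacian.
Within this class, the observer of \cite{LiuHuang22} is optimal up to an absolute constant in the exponent.
The lower bounds are worst cases over all finite window lengths.
Remarks \ref{Rem-ways-out} and \ref{Rem-window} show that they fail under centralized design, with longer messages, or with short windows.

\medskip

\noindent
\emph{Notation.}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
$\ker X$ and $\im X$ are the kernel and the range of a matrix $X$.
$\iota_{k}$ is the $k$th standard basis vector, $\mathbf{1}_{b}\in\RR^{b}$ is the vector of ones, and $\otimes$ is the Kronecker product.

\noindent
\emph{Terminology.}
A switching graph $\mathcal{G}_{\sigma(t)}$ on $\mathcal{V}=\{1,\ldots,N\}$ takes finitely many values and is constant between switching instants, which are at least a dwell time $\tau>0$ apart.
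Its weights are $a_{ij}(t)\ge 0$ and its Laplacian is $\mathcal{L}_{\sigma(t)}$.
It is undirected if $a_{ij}=a_{ji}$, and has unit weights if $a_{ij}\in\{0,1\}$.

\section{Problem Formulation}\label{Sec-problem}
Consider the plant and the measurements
\begin{equation}\label{eq-plant}
  \dot{x}=Ax, \qquad y_{i}=C_{i}x+v_{i}, \qquad i\in\mathcal{V}
\end{equation}
where $x\in\RR^{n}$, and the noises $v_{i}$ are bounded and piecewise continuous.
Let $C$ be the matrix with block rows $C_{1},\ldots,C_{N}$.
We use the assumptions of \cite{LiuHuang22}.

\begin{Assumption}\label{Ass-A}
  $A$ is neutrally stable, and the coordinates are chosen so that $A^{T}=-A$.
\end{Assumption}

\begin{Assumption}\label{Ass-obs}
  $(C,A)$ is observable.
\end{Assumption}

\begin{Assumption}\label{Ass-graph}
  $\mathcal{G}_{\sigma(t)}$ is undirected, and for some $T_{\rm c}<\infty$ the time axis can be cut at switching instants into windows of length at most $T_{\rm c}$, over each of which the union graph is connected.
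\end{Assumption}

Let the columns of $U_{i}$ and of $D_{i}$ be orthonormal bases of the unobservable subspace of $(C_{i},A)$ and of its orthogonal complement, respectively.
Put $P_{i}=D_{i}D_{i}^{T}$ and $M_{i}=I-P_{i}$.
Under Assumption \ref{Ass-A}, both commute with $A$.
The observer studied by \cite{LiuHuang22} is
\begin{align}\label{eq-LH}
  \dot{\hat{x}}_{i}&=A\hat{x}_{i}+D_{i}L_{i\rm o}(y_{i}-C_{i}\hat{x}_{i}) \notag\\
  &\quad+\gamma_{i}M_{i}\sum_{j}a_{ij}(t)(\hat{x}_{j}-\hat{x}_{i})
\end{align}
where $\gamma_{i}>0$ and $\Lambda_{i}:=D_{i}^{T}AD_{i}-L_{i\rm o}C_{i}D_{i}$ is Hurwitz.
Their Theorem 1 states that, under Assumptions \ref{Ass-A} to \ref{Ass-graph} and without noise, the errors $e_{i}=\hat{x}_{i}-x$ decay exponentially from all initial conditions.

The \emph{local error} $\xi_{i}=D_{i}^{T}e_{i}$ satisfies
\begin{equation}\label{eq-local}
  \dot{\xi}_{i}=\Lambda_{i}\xi_{i}+L_{i\rm o}v_{i}.
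\end{equation}
It is the error of an ordinary Luenberger filter and does not depend on the network.

\begin{Problem}\label{Prob-1}
  Bound the errors $e_{i}$ of \eqref{eq-LH} by the local errors $\xi_{j}$, with a sharp constant that does not depend on the switching graph.
\end{Problem}

To ask whether another observer would do better, we consider the simplest plants covered by Assumptions \ref{Ass-A} and \ref{Ass-obs}.
By a \emph{static plant} we mean
\begin{equation}\label{eq-static}
  A=0,\quad n=N,\quad C_{i}=c_{i}^{T},\quad \det C\ne0
\end{equation}
with $c_{i}\in\RR^{n}$.
For such plants, consider all observers of the form
\begin{align}\label{eq-general}
  \dot{z}_{i}&=F_{i}z_{i}+L_{i}y_{i}+K_{i}\phi_{i}, \qquad \hat{x}_{i}=H_{i}z_{i} \notag\\
  \phi_{i}&=\sum_{j}a_{ij}(t)(\hat{x}_{j}-\hat{x}_{i})
\end{align}
where the matrices are constant and $z_{i}$ has any finite dimension.
In connection with \eqref{eq-general}, all graphs are undirected and have unit weights.

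We call \eqref{eq-general} \emph{valid} if, for at least one fixed graph, its overall system matrix is Hurwitz and, without noise, $\hat{x}_{i}(t)\to x$ for all $i$ and all $x$.
Its \emph{noise gain} is
\begin{equation}\label{eq-gain}
  g=\sup \max_{i}\|\hat{x}_{i}(t)-x\|\in[0,\infty].
\end{equation}
Here $x=0$, all $z_{i}(0)=0$, and $v_{2}=\cdots=v_{N}=0$.
The supremum is over $t\ge0$, over noises with $|v_{1}|\le1$, and over switching graphs that satisfy Assumption \ref{Ass-graph} for some $\tau$ and $T_{\rm c}$.

For $\kappa>1$, let $\mathcal{C}_{\kappa}$ be the set of $N\times N$ matrices whose singular values lie in $[1,\kappa]$.
A \emph{local design} is any rule that determines $(F_{i},L_{i},K_{i},H_{i})$ from $N$, $\kappa$, $i$, and $c_{i}$, and that gives a valid observer for every $C\in\mathcal{C}_{\kappa}$.

\begin{Problem}\label{Prob-2}
  Find the growth in $N$ of
  \begin{equation*}
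    g^{*}(N,\kappa)=\inf_{\text{local designs}}\ \sup_{C\in\mathcal{C}_{\kappa}} g.
  \end{equation*}
\end{Problem}

\begin{Remark}\label{Rem-experiment}
  Observer \eqref{eq-LH}, with any fixed positive $\gamma_{i}$ and $L_{i\rm o}$ and with $D_{i}=c_{i}/\|c_{i}\|$, is a local design.
  For $C\in\mathcal{C}_{\kappa}$, the centralized estimate $C^{-1}y$ has error at most $|v_{1}|$.
  We call an \emph{experiment} a finite sequence of graphs, each held for a positive time, together with a noise $|v_{1}|\le1$.
  Every experiment can be continued so that Assumption \ref{Ass-graph} holds.
  Hence the supremum in \eqref{eq-gain} may be taken over all experiments.
\end{Remark}

\section{Main results}\label{Sec-main}
For $S\subseteq\mathcal{V}$, let $P_{S}$ be the orthogonal projector onto $\sum_{i\in S}\im D_{i}$.
Let $s(i,S)\in(0,1]$ be the smallest nonzero singular value of $(I-P_{S})D_{i}$, with $s(i,S)=1$ if there is none.
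Define
\begin{equation}\label{eq-Delta}
  \Delta_{S}=\min\prod_{k=1}^{|S|}s\big(i_{k},\{i_{1},\ldots,i_{k-1}\}\big),\qquad \Delta=\Delta_{\mathcal{V}}
\end{equation}
where the minimum is over all orderings $i_{1},i_{2},\ldots$ of $S$.
Then $0<\Delta\le\Delta_{S}\le1$, and
\begin{equation}\label{eq-Delta-step}
  \Delta_{S\cup\{i\}}\le s(i,S)\,\Delta_{S}, \qquad i\notin S.
\end{equation}
For a static plant, every ordering gives the same product,
\begin{equation}\label{eq-det}
  \Delta=\frac{|\det C|}{\|c_{1}\|\cdots\|c_{N}\|}.
\end{equation}
These quantities are familiar from the convergence rates for cyclic projections in \cite{Meany69} and \cite{Smith77}.

\begin{Lemma}\label{Lem-invariant}
  For each $j\in\mathcal{V}$ there is a compact convex set $\Omega_{j}\ni0$, contained in the ball $\|x\|\le1/\Delta$, such that, for all $x\in\Omega_{j}$,
  \begin{enumerate}
    \item[(i)] $M_{i}x\in\Omega_{j}$ for every $i\in\mathcal{V}$;
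    \item[(ii)] $M_{j}x+b\in\Omega_{j}$ for every $b\in\im D_{j}$ with $\|b\|\le1$.
  \end{enumerate}
\end{Lemma}

\begin{Proof}
Put $R_{S}=1/\Delta_{S}$ if $j\in S$, and $R_{S}=0$ otherwise. Let
\begin{equation*}
  V_{S}(x)=\|x-P_{S}x\|^{2}+R_{S}^{2},\qquad V=\max_{S\subseteq\mathcal{V}}V_{S}
\end{equation*}
and $\Omega_{j}=\{x:V(x)\le\Delta^{-2}\}$.
The function $V$ is convex, $V(0)=\Delta^{-2}$, and $V(x)\ge V_{\emptyset}(x)=\|x\|^{2}$.
It therefore suffices to prove $V(x')\le V(x)$ for $x'=M_{i}x+b$, where $b=0$ if $i\ne j$, and $b$ is as in (ii) if $i=j$.

Let $S$ attain the maximum at $x'$, and put $S'=S\cup\{i\}$.
We claim that $S'$ also attains it.
Since $x'-x\in\im D_{i}$, the claim gives
\begin{equation*}
  V(x')=V_{S'}(x')=V_{S'}(x)\le V(x).
\end{equation*}

To prove the claim, assume $i\notin S$, and put $p=P_{S}x'$, $q=P_{S'}x'-p$, and $s=s(i,S)$.
From $V_{S}(x')\ge V_{\emptyset}(x')$ we get $\|p\|\le R_{S}$.
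We have to show that
\begin{equation}\label{eq-q}
  \|q\|^{2}\le R_{S'}^{2}-R_{S}^{2}.
\end{equation}
This is clear if $q=0$.
Otherwise, since $q\in\im((I-P_{S})D_{i})$, the unit vector $h=P_{i}q/\|P_{i}q\|$ is well defined and $h^{T}q=\|P_{i}q\|\ge s\|q\|$.
As $p\perp q$, Bessel's inequality gives $|h^{T}p|\le\sqrt{1-s^{2}}\,\|p\|$.
Moreover, $h^{T}(p+q)=h^{T}x'=h^{T}b$, because $h\in\im D_{i}$.
Hence
\begin{equation*}
  s\|q\|\le\|b\|+\sqrt{1-s^{2}}\,R_{S}.
\end{equation*}
If $i\ne j$, then $\|q\|^{2}\le(s^{-2}-1)R_{S}^{2}$, and $R_{S'}\ge R_{S}/s$ by \eqref{eq-Delta-step}.
If $i=j$, then $R_{S}=0$ and $\|q\|\le1/s\le R_{S'}$.
In both cases \eqref{eq-q} holds.
\end{Proof}

\begin{Theorem}\label{Thm-upper}
  Under Assumption \ref{Ass-A}, for all $\gamma_{i}>0$ and every switching graph, directed or not and connected or not, observer \eqref{eq-LH} satisfies
  \begin{equation}\label{eq-upper}
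    \|e_{i}(t)\|\le\max_{j}\|e_{j}(0)\|+\frac{1}{\Delta}\sum_{j=1}^{N}\ \sup_{0\le t'\le t}\|\xi_{j}(t')\|.
  \end{equation}
  If Assumptions \ref{Ass-obs} and \ref{Ass-graph} also hold, then
  \begin{equation}\label{eq-upper-limsup}
    \limsup_{t\to\infty}\|e_{i}(t)\|\le\frac{1}{\Delta}\sum_{j=1}^{N}\limsup_{t\to\infty}\|\xi_{j}(t)\|.
  \end{equation}
\end{Theorem}

\begin{Proof}
Let $u_{i}=\exp(-At)M_{i}e_{i}$ and $b_{i}=\exp(-At)D_{i}\xi_{i}$.
Then $u_{i}=M_{i}u_{i}$, $b_{i}\in\im D_{i}$, $\|b_{i}\|=\|\xi_{i}\|$, and $\|e_{i}\|=\|u_{i}+b_{i}\|$.
Since $M_{i}D_{i}=0$ and $M_{i}A=AM_{i}$,
\begin{equation}\label{eq-u}
  \dot{u}_{i}=\gamma_{i}\sum_{j}a_{ij}(t)\big(M_{i}(M_{j}u_{j}+b_{j})-u_{i}\big).
\end{equation}
Fix a time interval $[0,t]$, let $\varepsilon_{j}$ be the supremum of $\|\xi_{j}\|$ on it, and put
\begin{equation*}
  \Omega=\Big\{x:\|x\|\le\max_{j}\|u_{j}(0)\|\Big\}+\sum_{j}\varepsilon_{j}\Omega_{j}.
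\end{equation*}
By Lemma \ref{Lem-invariant}, the nonexpansive maps $x\mapsto M_{i}x$ and $x\mapsto M_{j}x+b_{j}$ send the compact convex set $\Omega$ into itself.
Let $\delta_{i}$ be the distance from $u_{i}$ to $\Omega$.
The distance to $\Omega$ is a convex function, so \eqref{eq-u} gives, for the upper right derivative,
\begin{equation*}
  D^{+}\delta_{i}\le\gamma_{i}\sum_{j}a_{ij}(\delta_{j}-\delta_{i}).
\end{equation*}
Thus $\max_{i}\delta_{i}$ is nonincreasing, and it is zero initially.
Hence $u_{i}\in\Omega$ and $u_{i}+b_{i}\in\Omega$ on $[0,t]$, which proves \eqref{eq-upper}.

For \eqref{eq-upper-limsup}, split the solution of \eqref{eq-u} after a time $t_{0}$ into the response to $u(t_{0})$ and the response to the inputs $b_{j}$.
The first tends to zero by Theorem 1 of \cite{LiuHuang22}.
Apply the above argument to the second, and let $t_{0}\to\infty$.
\end{Proof}

\begin{Remark}
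  The same set $\Omega$ shows that any sequence of projections onto the affine subspaces $b_{i}+\ker P_{i}$, with $b_{i}\in\im D_{i}$, started at $x_{0}$, stays in the ball of radius $\|x_{0}\|+\sum_{i}\|b_{i}\|/\Delta$.
  This gives an explicit constant in the theorem of \cite{Meshulam96}.
\end{Remark}

We now turn to lower bounds, which concern static plants and observers \eqref{eq-general}.
Let
\begin{equation*}
  \mathcal{F}_{i}=\{\phi\in\RR^{n}:K_{i}\phi\in\im F_{i}\}
\end{equation*}
be the space of coupling inputs under which agent $i$ can be at rest.

\begin{Lemma}\label{Lem-structure}
  If \eqref{eq-general} is valid for a static plant, then
  \begin{enumerate}
    \item[(i)] for every $\lambda\perp\mathcal{F}_{i}$ there is a vector $\nu_{i}$ with $\nu_{i}^{T}F_{i}=0$, $\nu_{i}^{T}L_{i}=0$, and $\nu_{i}^{T}K_{i}=\lambda^{T}$;
    \item[(ii)] $\mathcal{F}_{1},\ldots,\mathcal{F}_{N}$ are linearly independent lines;
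    \item[(iii)] $F_{i}z+L_{i}v=0$ implies $c_{i}^{T}H_{i}z=v$;
    \item[(iv)] $(H_{i},F_{i})$ is detectable.
  \end{enumerate}
\end{Lemma}

\begin{Proof}
Use a fixed graph as in the definition of validity.
Without noise, the equilibrium is linear in $x$, say $z_{i}=\Xi_{i}x$.
There all estimates equal $x$ and all $\phi_{i}$ vanish, so
\begin{equation}\label{eq-Xi}
  H_{i}\Xi_{i}=I,\qquad F_{i}\Xi_{i}+L_{i}c_{i}^{T}=0.
\end{equation}
Thus $L_{i}\in\im F_{i}$, and $\ker F_{i}$ contains the $(n-1)$-dimensional space $\Xi_{i}\ker c_{i}^{T}$.

If $\lambda\perp\mathcal{F}_{i}$, the row $[\,0\ \ \lambda^{T}]$ annihilates $\ker[\,F_{i}\ \ K_{i}]$.
It therefore equals $\nu_{i}^{T}[\,F_{i}\ \ K_{i}]$ for some $\nu_{i}$, and (i) follows.

The matrix $[\,F_{i}\ \ K_{i}]$ has full row rank, since a left null vector would give one for the Hurwitz system matrix.
Its kernel thus has dimension $n$, and
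\begin{equation*}
  \dim\mathcal{F}_{i}=n-\dim\ker F_{i}\le1.
\end{equation*}
Suppose that some $\lambda\ne0$ is orthogonal to all $\mathcal{F}_{i}$.
By (i), the nonzero linear function $\sum_{i}\nu_{i}^{T}z_{i}$ has derivative $\lambda^{T}\sum_{i}\phi_{i}=0$, which again contradicts the Hurwitz property.
So the $\mathcal{F}_{i}$ span $\RR^{n}$.
As $N=n$, this proves (ii), and also $\ker F_{i}=\Xi_{i}\ker c_{i}^{T}$.

For (iii), choose $x$ with $c_{i}^{T}x=v$.
By \eqref{eq-Xi}, $z-\Xi_{i}x\in\ker F_{i}$, so $H_{i}z-x\in\ker c_{i}^{T}$.
Finally, an eigenvector of $F_{i}$ in $\ker H_{i}$, padded with zeros, is an eigenvector of the system matrix with the same eigenvalue. This gives (iv).
\end{Proof}

Let $\mathcal{R}_{k}$ be the closed convex hull of the states $(z_{1},\ldots,z_{k})$ that can be reached from zero, with $x=0$, by experiments whose edges all lie among agents $1,\ldots,k$.
Let
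\begin{equation*}
  \mathcal{Z}_{k}=\{H_{1}z_{1}:z\in\mathcal{R}_{k}\}.
\end{equation*}
By Remark \ref{Rem-experiment}, every point of $\mathcal{Z}_{k}$ has norm at most $g$.
The next lemma is the key step. It shows how much $\mathcal{Z}_{k}$ must grow when one agent is added.

\begin{Lemma}\label{Lem-pump}
  Suppose that \eqref{eq-general} is valid for a static plant and that $g<\infty$.
  Then there are $w_{1},\ldots,w_{N}\in\RR^{n}$ such that
  \begin{enumerate}
    \item[(i)] $c_{i}^{T}w_{k}=0$ for $i<k$;
    \item[(ii)] $c_{1}^{T}w_{1}=1$, and $c_{k}^{T}w_{k}=\sum_{j<k}|c_{k}^{T}w_{j}|$ for $k\ge2$;
    \item[(iii)] $\pm w_{1}\pm\cdots\pm w_{k}\in\mathcal{Z}_{k}$ for every $k$ and all signs. In particular, $\|w_{k}\|\le g$.
  \end{enumerate}
  Moreover, $w_{k}$ can be chosen as a function of $(c_{i},F_{i},L_{i},K_{i},H_{i})$, $i\le k$, alone.
\end{Lemma}
\emph{Proof:} See Appendix A.

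\begin{Remark}\label{Rem-triangular}
  Let $C$ be lower triangular with positive diagonal.
  By (i), the first $k-1$ entries of $w_{k}$ vanish.
  By (ii), its $k$th entry $r_{k}$ satisfies
  \begin{equation}\label{eq-r}
    C_{11}r_{1}=1,\qquad C_{kk}r_{k}=\sum_{j<k}|c_{k}^{T}w_{j}|.
  \end{equation}
  This is forward substitution with every cancellation removed.
  Absolute values play a similar role in the theory of asynchronous iterations of \cite{Chazan69}.
  Here they arise without delays, on undirected graphs, and for every observer in the class.
\end{Remark}

Together with Theorem \ref{Thm-upper}, the next result solves Problem \ref{Prob-1}.

\begin{Theorem}\label{Thm-exact}
  Let $N\ge2$, and consider the static plant with
  \begin{equation}\label{eq-example}
    c_{1}=\iota_{1},\qquad c_{k}=(c_{k-1}+\iota_{k})/\sqrt{2},\quad k=2,\ldots,N.
  \end{equation}
  Then $C$ has unit rows, $\|C\|\,\|C^{-1}\|<6$, and $\|C^{-1}\iota_{1}\|=\sqrt{2}$.
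  For all $\gamma_{i}>0$ and all stabilizing $L_{i\rm o}$, the noise gain of \eqref{eq-LH} is
  \begin{equation*}
    g=1/\Delta=2^{(N-1)/2}.
  \end{equation*}
\end{Theorem}

\begin{Proof}
The entries of $CC^{T}$ are $2^{-|i-j|/2}$, so its row sums are less than $(1+\sqrt{2})^{2}$.
The solution of $Cx=y$ is $x_{1}=y_{1}$, $x_{k}=\sqrt{2}y_{k}-y_{k-1}$.
Thus $\|C\|$ and $\|C^{-1}\|$ are at most $1+\sqrt{2}$, and $C^{-1}\iota_{1}=\iota_{1}-\iota_{2}$.
By \eqref{eq-det}, $\Delta=2^{-(N-1)/2}$.
In the setting of \eqref{eq-gain}, equation \eqref{eq-local} gives $|\xi_{1}|\le1$ and $\xi_{j}=0$ for $j\ge2$.
Hence $g\le1/\Delta$ by Theorem \ref{Thm-upper}.

Now apply Lemma \ref{Lem-pump}.
As long as only agents $1,\ldots,k$ communicate, their estimates stay in the span of $\iota_{1},\ldots,\iota_{k}$, because this span contains $c_{1},\ldots,c_{k}$.
By (iii) and Remark \ref{Rem-triangular}, $w_{k}=r_{k}\iota_{k}$.
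Let $r=\sum_{k}r_{k}\iota_{k}\in\mathcal{Z}_{N}$.
All entries of $C$ are nonnegative, so \eqref{eq-r} reads $r_{1}=1$ and $r_{k}=c_{k-1}^{T}r$.
For $k\ge2$, \eqref{eq-example} then gives $c_{k}^{T}r=\sqrt{2}\,r_{k}$.
Therefore $r_{k}=2^{(k-2)/2}$ for $k\ge2$, and
\begin{equation*}
  g^{2}\ge\|r\|^{2}=1+\sum_{k=2}^{N}2^{k-2}=2^{N-1}.
\end{equation*}
\end{Proof}

The noise in Theorem \ref{Thm-exact} varies in time.
For oscillator dynamics, a constant bias in one sensor has the same effect.

\begin{Corollary}\label{Cor-bias}
  Let $A=I_{N}\otimes J$ and $C_{i}=c_{i}^{T}\otimes[\,1\ \ 0\,]$, where $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $c_{i}$ is given by \eqref{eq-example}.
  Let $v_{1}$ be a nonzero constant, and let the other noises and the initial errors be zero.
  Then $\bar{\xi}=\lim_{t\to\infty}\xi_{1}(t)\ne0$, and observer \eqref{eq-LH} satisfies
  \begin{equation*}
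    \sup\|e_{1}(t)\|\ge2^{(N-1)/2}\|\bar{\xi}\|
  \end{equation*}
  where the supremum is over $t$ and over switching graphs with unit weights that satisfy Assumption \ref{Ass-graph}.
\end{Corollary}

\begin{Proof}
Since $\Lambda_{1}$ is Hurwitz, $L_{1\rm o}\ne0$, so $\bar{\xi}\ne0$ by \eqref{eq-local}.
Scale $v_{1}$ so that $\|\bar{\xi}\|=1$, and take $D_{i}=c_{i}\otimes I_{2}$.
The odd-numbered entries of the $u_{i}$ then obey equation \eqref{eq-u} of the static plant, with the local error of agent $1$ replaced by the first entry $\beta(t)$ of $\exp(-Jt)\xi_{1}(t)$.
The function $\beta$ is Lipschitz and approaches a sinusoid of amplitude one.
It thus takes each value in $(-1,1)$ at arbitrarily late times.

By the proof of Theorem \ref{Thm-exact}, some experiment for the static plant brings $\|e_{1}\|$ as close to $2^{(N-1)/2}$ as we wish.
Its local error $\xi^{*}(t)$ is continuous, with values in $(-1,1)$.
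Cut the experiment into short pieces, and replay their graphs in order.
Before each piece, and after the last one, use the empty graph until $\beta$ equals the value of $\xi^{*}$ at the corresponding cut point.
The $u_{i}$ do not move during these pauses.
As the pieces shrink, the input of \eqref{eq-u} on them converges uniformly to that of the experiment.
Hence the odd-numbered entries of the final $u_{1}+b_{1}$ converge to the final error of agent $1$ in the experiment.
\end{Proof}

We can now solve Problem \ref{Prob-2}, up to an absolute constant in the exponent.

\begin{Theorem}\label{Thm-lower}
  Let $\kappa>1$ and $\omega=(\kappa+\kappa^{-1})/2$.
  There is $N_{0}(\kappa)$ such that, for all $N\ge N_{0}(\kappa)$,
  \begin{equation*}
    \omega^{N/50}\le g^{*}(N,\kappa)\le\omega^{N-1}.
  \end{equation*}
  Observer \eqref{eq-LH} satisfies the upper bound for all $\gamma_{i}>0$.
  The lower bound holds even if agent $i$ is designed with knowledge of $c_{1},\ldots,c_{i}$.
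\end{Theorem}

\begin{Proof}
Let $C\in\mathcal{C}_{\kappa}$ and $Q=CC^{T}$.
The sine of the angle between $c_{i}$ and the span of the other rows is $(Q_{ii}(Q^{-1})_{ii})^{-1/2}$.
Since the eigenvalues of $Q$ lie in $[1,\kappa^{2}]$, the Kantorovich inequality gives $Q_{ii}(Q^{-1})_{ii}\le\omega^{2}$.
Thus $s(i,S)\ge1/\omega$ for $i\notin S$, and $1/\Delta\le\omega^{N-1}$.
By \eqref{eq-local}, $|\xi_{1}|\le1/\|c_{1}\|\le1$.
The upper bound follows from Theorem \ref{Thm-upper}.

For the lower bound, fix a design.
We may assume $g<\infty$ for all $C\in\mathcal{C}_{\kappa}$.
By Lemma \ref{Lem-pump}, $w_{k}$ is then a function of $c_{1},\ldots,c_{k}$.
We can therefore choose the later rows of $C$ after seeing the earlier vectors $w_{j}$.

Let $B_{0}=\{1\}$, and let $B_{1},\ldots,B_{m}$ be the following consecutive blocks of $b$ indices each, where $m=\lfloor(N-1)/b\rfloor$.
We take $C=\alpha(I+T)$, where the only nonzero blocks of $T$ are blocks $T_{\ell}$ with rows in $B_{\ell}$ and columns in $B_{\ell-1}$, $\ell=1,\ldots,m$.
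Then $\|T\|=\max_{\ell}\|T_{\ell}\|$.
By \eqref{eq-r}, $r_{1}=1/\alpha$, and for $k\in B_{\ell}$,
\begin{equation}\label{eq-block}
  g\ge r_{k}\ge\sum_{j\in B_{\ell-1}}\big|\iota_{k}^{T}(I+T)w_{j}\big|.
\end{equation}
The vectors $w_{j}$ in this sum do not depend on $T_{\ell},\ldots,T_{m}$.

\emph{Case 1: $\kappa\le81$.}
Put $\delta=(\kappa-1)/(\kappa+1)$ and $\alpha=1/(1-\delta)$.
Let $b$ be the power of two with $4\le b\delta^{2}<8$, and let $W$ be a $b\times b$ Hadamard matrix.
Take
\begin{equation*}
  T_{1}=\frac{\delta}{\sqrt{b}}\mathbf{1}_{b}\Sigma_{1},\qquad T_{\ell}=\frac{\delta}{\sqrt{b}}W\Sigma_{\ell},\quad \ell\ge2
\end{equation*}
where $\Sigma_{\ell}$ is a diagonal matrix of signs indexed by $B_{\ell-1}$.
For all signs, $\|T\|=\delta$, so $C\in\mathcal{C}_{\kappa}$.

Suppose that $\Sigma_{1},\ldots,\Sigma_{\ell-1}$ have been fixed.
The number $\iota_{k}^{T}(I+T)w_{j}$ is an affine function of the $j$th sign of $\Sigma_{\ell}$, with a coefficient of modulus $\delta r_{j}/\sqrt{b}$.
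Since $|p+q|+|p-q|\ge2|q|$, the mean of its modulus over all $\Sigma_{\ell}$ is at least $\delta r_{j}/\sqrt{b}$.
Summing \eqref{eq-block} over $k$, we find a $\Sigma_{\ell}$ for which
\begin{equation*}
  \sum_{k\in B_{\ell}}r_{k}\ge\delta\sqrt{b}\sum_{j\in B_{\ell-1}}r_{j}\ge2\sum_{j\in B_{\ell-1}}r_{j}.
\end{equation*}
After $m$ steps, $g\ge2^{m}/(\alpha b)$.

As $N\to\infty$, the logarithm of this bound, divided by $N$, tends to $(\ln2)/b>(\delta^{2}\ln2)/8$.
On the other hand, $\ln\omega=\ln\frac{1+\delta^{2}}{1-\delta^{2}}\le4\delta^{2}$.
Indeed, the left side is convex in $\delta^{2}$, and the inequality holds at $\kappa=1$ and at $\kappa=81$, where the two sides are $3.70\ldots$ and $3.80\ldots$.
Since $(\ln2)/32>1/50$, the claim follows.

\emph{Case 2: $\kappa>81$.}
Put $b=2$, $\theta=(\sqrt{\kappa}-1)/2$, and $\alpha=\sqrt{\kappa}$. Take
\begin{equation*}
  T_{1}=\pm\theta\begin{bmatrix}1\\1\end{bmatrix},\qquad
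  T_{\ell}=\pm\theta\begin{bmatrix}-1&1\\-1&1\end{bmatrix},\quad\ell\ge2.
\end{equation*}
For all signs, $T^{2}=0$ and $\|T\|\le2\theta$.
So $I+T$ and its inverse $I-T$ have norm at most $\sqrt{\kappa}$, and $C\in\mathcal{C}_{\kappa}$.
For $j=2\ell-1$ and $k=2\ell+1$, the entries of $w_{j}$ before the $j$th vanish, and hence
\begin{equation*}
  \iota_{k}^{T}(I+T)w_{j}=\iota_{k}^{T}w_{j}\pm\theta r_{j}.
\end{equation*}
By \eqref{eq-block}, one of the two signs of $T_{\ell}$ gives $r_{2\ell+1}\ge\theta r_{2\ell-1}$.
After $m$ steps, $g\ge\theta^{m}/\sqrt{\kappa}$.
Since $\theta\ge\kappa^{1/4}\ge\omega^{1/4}$ and $m\ge N/2-1$, the claim follows again.
\end{Proof}

\begin{Remark}\label{Rem-ways-out}
  Both restrictions on the observer in Theorem \ref{Thm-lower} are needed.
  First, if every agent knows $C$, take $L_{i}=C^{-1}\iota_{i}$, $F_{i}=-L_{i}c_{i}^{T}$, $K_{i}=I-L_{i}c_{i}^{T}$, and $H_{i}=I$.
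  In the coordinates $C\hat{x}_{i}$ this is \eqref{eq-LH} with orthonormal sensors, so $g\le\|C^{-1}\|\le1$ by Theorem \ref{Thm-upper}.

  Second, let each agent transmit $N$ vectors $z_{i}^{1},\ldots,z_{i}^{N}\in\RR^{n}$, with $z_{i}^{0}:=z_{i}^{N}$, and use the locally designed equations
  \begin{align*}
    \dot{z}_{i}^{k}&=\sum_{j}a_{ij}(t)(z_{j}^{k}-z_{i}^{k}),\qquad k\ne i\\
    \dot{z}_{i}^{i}&=-z_{i}^{i}+M_{i}z_{i}^{i-1}+c_{i}y_{i}/\|c_{i}\|^{2},\qquad \hat{x}_{i}=z_{i}^{i}.
  \end{align*}
  Each layer $k$ is a leader-following consensus filter.
  It is exponentially stable under Assumption \ref{Ass-graph}, commutes with constant matrices, and has gain at most one in the supremum norm.
  The loop through all layers thus has gain at most $\|M_{1}M_{N}\cdots M_{2}\|$.
  If this product lowers the squared norm of a unit vector $x$ by $\epsilon$, each partial product moves $x$ by at most $\sqrt{N\epsilon}$, so $\kappa^{-2}\le\sum_{i}\|P_{i}x\|^{2}\le N^{2}\epsilon$.
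  The small-gain theorem gives convergence and $g\le2\kappa^{2}N^{2}$.
\end{Remark}

Finally, we make explicit the bound that exponential stability gives for windows of known length.

\begin{Lemma}\label{Lem-window}
  Let Assumptions \ref{Ass-A} to \ref{Ass-graph} hold with unit weights, let $\gamma_{i}=\gamma$ for all $i$, and let $\mu$ be the smallest eigenvalue of $\sum_{i}P_{i}$.
  Let $\xi$ be the stack of the local errors.
  With zero initial errors, observer \eqref{eq-LH} satisfies
  \begin{equation*}
    \|e_{i}(t)\|\le\Big(1+\frac{3N^{4}T_{\rm c}}{\mu\tau}(1+\gamma NT_{\rm c})^{2}\Big)\sup_{t'\le t}\|\xi(t')\|.
  \end{equation*}
\end{Lemma}
\emph{Proof:} See Appendix B.

\begin{Remark}\label{Rem-window}
  For a fixed connected graph we may take $\tau=T_{\rm c}=1/(\gamma N)$, which gives the factor $1+12N^{4}/\mu$.
  The exponential growth in Theorem \ref{Thm-exact} is therefore caused by switching.
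  With identical gains, it requires $T_{\rm c}/\tau$ or $\gamma T_{\rm c}$ to be exponentially large in $N$.
  The proof of Lemma \ref{Lem-pump} uses limits, and gives no upper bound on the window length that is needed.
\end{Remark}

\section{A numerical example}\label{Sec-example}
The mechanism behind Theorem \ref{Thm-exact} can be followed in closed form for $N=3$.
Here
\begin{equation*}
  C=\begin{bmatrix}1&0&0\\ 1/\sqrt{2}&1/\sqrt{2}&0\\ 1/2&1/2&1/\sqrt{2}\end{bmatrix}.
\end{equation*}
Take equal coupling gains and zero initial errors, and repeat the following three phases.
We describe the limit in which each phase lasts long enough for its transient to die out.
\begin{enumerate}
  \item Only the edge $\{1,2\}$ is present, and $v_{1}=-1$.
  Both errors tend to $(-1,1,h)$, where $h$ is the mean of their third entries.
  \item The graph is empty, and $v_{1}=1$.
  The error of agent $1$ tends to $(1,1,h)$.
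  \item Only the edge $\{1,3\}$ is present, and $v_{1}=1$.
  Both errors tend to the orthogonal projection of their mean onto the line through $p=(1,1,-\sqrt{2})$ with direction $d=(0,-\sqrt{2},1)$.
\end{enumerate}
At the end of the second phase of cycle $\ell=0,1,\ldots$, put $\alpha_{\ell}=h+\sqrt{2}$ and $\beta_{\ell}=d^{T}(e_{3}-p)/3$. Then
\begin{equation*}
  \beta_{\ell+1}=\frac{\beta_{\ell}}{2}+\frac{\alpha_{\ell}}{6},\qquad
  \alpha_{\ell+1}=\frac{\alpha_{\ell}+\beta_{\ell+1}}{2}
\end{equation*}
with $\alpha_{0}=\sqrt{2}$ and $\beta_{0}=2\alpha_{0}/3$.
Hence $\beta_{\ell}=2\alpha_{\ell}/3$ and $\alpha_{\ell}=\sqrt{2}\,(3/4)^{\ell}$, so that at these instants
\begin{equation*}
  e_{1}=\big(1,\ 1,\ -\sqrt{2}\,(1-(3/4)^{\ell})\big).
\end{equation*}
The norm of $e_{1}$ increases from $\sqrt{2}$ to $2=1/\Delta$.

The centralized estimate of $x_{3}$ does not involve $y_{1}$ at all, because the effects of $v_{1}$ on the first two entries cancel in the third measurement.
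The second phase reverses one of these effects before agent $3$ is contacted, and they add up instead.
Lemma \ref{Lem-pump} nests this procedure.
For $N=11$, $21$, and $41$, the gain is $32$, $1024$, and $1\,048\,576$, while the centralized gain remains $\sqrt{2}$.

\section{Conclusion}\label{Sec-conclusion}
For measurement noise, the total stability of the observer of \cite{LiuHuang22} holds with the constant $1/\Delta$, whatever the switching graph and the coupling gains.
This constant is attained, and it can be exponential in the number of agents for well-conditioned sensors.
When the windows may be arbitrarily long, no locally designed observer of the form \eqref{eq-general} avoids exponential growth, even for static plants.
Two questions remain open.
One is the sharp dependence of the gain on the window length.
The other is how long the messages of a locally designed linear observer must be for a polynomial gain, given that the $n$ entries of the estimate do not suffice and $Nn$ entries do.

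\section*{Appendix A: Proof of Lemma \ref{Lem-pump}}
We first record three properties of $\mathcal{R}_{k}$.
It is symmetric about the origin, because $v_{1}$ may be replaced by $-v_{1}$.
It is invariant under every experiment among agents $1,\ldots,k$, because an experiment acts by an affine map that preserves the set of reachable states.
It is also compact.
Indeed, by Lemma \ref{Lem-structure}(iv) there is $E_{i}$ such that $F_{i}-E_{i}H_{i}$ is Hurwitz, and
\begin{equation*}
  \dot{z}_{i}=(F_{i}-E_{i}H_{i})z_{i}+E_{i}\hat{x}_{i}+L_{i}v_{i}+K_{i}\phi_{i}
\end{equation*}
where $\|\hat{x}_{i}\|\le g$ and $\|\phi_{i}\|\le2Ng$ along every experiment that starts from zero.

For $k=1$, leave agent $1$ isolated, with $v_{1}=1$.
Its trajectory is bounded, so every limit point $z_{1}\in\mathcal{R}_{1}$ of its time averages satisfies $F_{1}z_{1}+L_{1}=0$.
By Lemma \ref{Lem-structure}(iii), $w_{1}=H_{1}z_{1}$ has the required properties.

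Now let $k\ge2$, and suppose that $w_{1},\ldots,w_{k-1}$ have been found.
By (iii), there is $d\in\mathcal{R}_{k-1}$ with
\begin{equation}\label{eq-d}
  c_{k}^{T}H_{1}d_{1}=-\sum_{j<k}|c_{k}^{T}w_{j}|.
\end{equation}
We regard $\mathcal{R}_{k-1}$ as a subset of $\mathcal{R}_{k}$ by setting $z_{k}=0$.
Let $\mathbf{F}$ be the system matrix of agents $1,\ldots,k$ when agents $1,\ldots,k-1$ form a connected graph and agent $k$ is isolated.
Let $\mathbf{F}'$ be their system matrix when $\{1,k\}$ is the only edge.

\emph{Step 1: Equilibria.}
Let $\mathbf{F}z=0$.
For $i<k$ we have $\phi_{i}\in\mathcal{F}_{i}$, and $\sum_{i<k}\phi_{i}=0$ since the graph is undirected.
By Lemma \ref{Lem-structure}(ii), all $\phi_{i}$ vanish. Therefore
\begin{equation}\label{eq-equilibrium}
  F_{i}z_{i}=0\ \ (i\le k),\qquad H_{1}z_{1}=\cdots=H_{k-1}z_{k-1}.
\end{equation}
Such a $z$ is a noise-free equilibrium for every graph on agents $1,\ldots,k-1$.
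Let $\mathcal{E}=\mathcal{R}_{k}\cap\ker\mathbf{F}$, a nonempty compact convex symmetric set.
By superposition, an experiment among agents $1,\ldots,k-1$ that leads from $0$ to $d'$ leads from $z\in\mathcal{E}$ to $z+d'$.
As $\mathcal{R}_{k}$ is invariant, closed, and convex,
\begin{equation}\label{eq-sum}
  \mathcal{E}+\mathcal{R}_{k-1}\subseteq\mathcal{R}_{k}.
\end{equation}

\emph{Step 2: A fixed point.}
For $z\in\mathcal{R}_{k}$, the function $\exp(\mathbf{F}t)z$, $t\ge0$, is bounded.
It is thus the sum of a constant, sinusoids, and decaying terms, and
\begin{equation*}
  \Pi z=\lim_{t\to\infty}\frac{1}{t}\int_{0}^{t}\exp(\mathbf{F}t')z\,dt'
\end{equation*}
exists and lies in $\mathcal{E}$.
The map $\Pi$ is linear on the span of $\mathcal{R}_{k}$.
For $h>0$, by \eqref{eq-sum}, the continuous map
\begin{equation*}
  z\mapsto\Pi\exp(\mathbf{F}'h)(z+d)
\end{equation*}
sends $\mathcal{E}$ into itself.
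By Brouwer's theorem it has a fixed point $z^{h}$.
From now on, let $z\in\mathcal{E}$ be a limit point of $z^{h}$ as $h\to0$.

\emph{Step 3: No exchange on the edge $\{1,k\}$.}
We claim that
\begin{equation}\label{eq-flux}
  \phi:=H_{1}(z_{1}+d_{1})-H_{k}z_{k}=0.
\end{equation}
Let $S$ be either $\{1,\ldots,k-1\}$ or $\{k\}$, and let $\lambda\perp\sum_{i\in S}\mathcal{F}_{i}$.
Let $\nu$ have the blocks $\nu_{i}$ of Lemma \ref{Lem-structure}(i) for $i\in S$, and zero blocks elsewhere.
Along any trajectory $\zeta(t)$ of agents $1,\ldots,k$, with or without noise,
\begin{equation}\label{eq-conserved}
  \frac{d}{dt}\,\nu^{T}\zeta=\lambda^{T}\sum_{i\in S}\phi_{i}.
\end{equation}
The right side vanishes when no edge leaves $S$.
Hence $\nu^{T}d=0$, and $\nu^{T}\Pi\zeta=\nu^{T}\zeta$ for $\zeta\in\mathcal{R}_{k}$.
The fixed point equation now gives
\begin{equation*}
  \nu^{T}\big(\exp(\mathbf{F}'h)-I\big)(z^{h}+d)=0.
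\end{equation*}
Dividing by $h$ and passing to the limit, we get $\nu^{T}\mathbf{F}'(z+d)=0$.
By \eqref{eq-conserved}, this says that $\lambda^{T}\phi=0$.
So $\phi$ lies both in $\mathcal{F}_{1}+\cdots+\mathcal{F}_{k-1}$ and in $\mathcal{F}_{k}$, and \eqref{eq-flux} follows from Lemma \ref{Lem-structure}(ii).

\emph{Step 4: The vector $w_{k}$.}
Put $w_{k}=H_{1}z_{1}$.
By \eqref{eq-equilibrium} and Lemma \ref{Lem-structure}(iii), $c_{i}^{T}w_{k}=0$ for $i<k$, which is (i), and $c_{k}^{T}H_{k}z_{k}=0$.
Multiplying \eqref{eq-flux} by $c_{k}^{T}$ and using \eqref{eq-d} gives (ii).
Since $\pm z\in\mathcal{E}$, \eqref{eq-sum} gives $\pm w_{k}+\mathcal{Z}_{k-1}\subseteq\mathcal{Z}_{k}$, which proves (iii).
Every object in this construction is defined by agents $1,\ldots,k$.
Fixing the choices once for each list of their data proves the last assertion. \hfill $\Box$

\section*{Appendix B: Proof of Lemma \ref{Lem-window}}
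The argument is the standard one for persistently excited gradient flows.
Let $U$ be block diagonal with blocks $U_{i}$, and let $\eta$ be the stack of the vectors $U_{i}^{T}u_{i}$.
Then \eqref{eq-u} becomes
\begin{equation*}
  \dot{\eta}=-Y(t)\eta+f,\qquad Y(t)=\gamma U^{T}(\mathcal{L}_{\sigma(t)}\otimes I_{n})U
\end{equation*}
with $0\le Y\le\gamma NI$ and $\|f\|\le\gamma N\|\xi\|$.

Consider one window. For a fixed $\eta$, let $q$ be the sum of $\|u_{i}-u_{j}\|^{2}$ over the edges of the union graph.
Connectedness gives $\|u_{i}-u_{j}\|^{2}\le Nq$ for all $i,j$.
Since $P_{i}u_{i}=0$,
\begin{equation*}
  \mu\|u_{j}\|^{2}\le\sum_{i}\|P_{i}(u_{j}-u_{i})\|^{2}\le N^{2}q.
\end{equation*}
Each edge is present for at least the time $\tau$, so $\int Y\,dt\ge\gamma\tau\mu N^{-3}I$ over the window.

Let $f=0$, let $\eta_{0}$ be the state at the start of the window, and put $a^{2}=\int\eta^{T}Y\eta\,dt$.
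By the Cauchy--Schwarz inequality, $\|\eta-\eta_{0}\|\le a\sqrt{\gamma NT_{\rm c}}$ on the window. Hence
\begin{equation*}
  \Big(\int\eta_{0}^{T}Y\eta_{0}\,dt\Big)^{1/2}\le(1+\gamma NT_{\rm c})\,a.
\end{equation*}
As $\|\eta\|^{2}$ decreases by $2a^{2}$, each window multiplies $\|\eta\|$ by at most $\exp(-\rho)$, where
\begin{equation*}
  \rho=\frac{\gamma\tau\mu}{N^{3}(1+\gamma NT_{\rm c})^{2}}\le1.
\end{equation*}
Also, $\|\eta\|$ never increases.
The transition matrix therefore satisfies $\int_{0}^{t}\|\Phi(t,t')\|\,dt'\le T_{\rm c}(2+1/\rho)\le3T_{\rm c}/\rho$.
Variation of constants and $\|e_{i}\|\le\|\eta\|+\|\xi\|$ complete the proof. \hfill $\Box$

\end{document}
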